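# A short proof of the Bahadur representation for sample spatial quantiles in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Chaudhuri proved an almost sure Bahadur representation for sample spatial quantiles in a separable Hilbert space. Their quantiles are computed in subspaces of dimension $d(n)\asymp n^{1-2\alpha}$, where $0<\alpha\le 1/2$, and their remainder is $O((\ln n)/n^{2\alpha})$. We give a short, self-contained proof of this theorem. The sample enters through a single average of bounded random vectors, evaluated at the population quantile. No union bound over candidate estimates and no preliminary consistency result is needed. The proof gives the remainder $O((\ln n)/n)$ with no restriction on the growth of $d(n)$.

*Key words:* Bahadur representation, Bernstein inequality, convexity, geometric quantile, spatial sign.

## 1. Introduction

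Bahadur representations of the spatial median and the spatial quantiles in $\mathbb R^d$ are classical (see [3, 4, 7]). For a separable Hilbert space, Chakraborty and Chaudhuri [2] studied the sample quantile of the data projected onto $d(n)$ basis vectors. Their Theorem 3.3 is an almost sure linear representation of this estimator, and their Gaussian limit and efficiency calculations rest on it. Its proof first bounds the estimator, then obtains a rate of convergence, and then linearizes. It takes three union bounds over a grid of roughly $n^{4d(n)}$ points, and it adapts results of [1] and [3] along the way.

Later work has treated related questions without reference to dimension. Romon [10] obtained Bahadur–Kiefer representations in probability, and asymptotic Gaussianity, for approximate sample quantiles in the whole Hilbert space. Minsker and Strawn [6] used inverse moments to obtain dimension-free deviation bounds for the sample spatial median. For smooth criteria, Kuchibhotla [5] derived linear representations from deterministic inequalities, and we adopt that point of view. Here, however, the criterion is not smooth, the law of the projected data changes with $n$, and the coefficient in the natural Taylor remainder is only assumed to have a bounded first moment. We know of no proof of the almost sure theorem with growing $d(n)$ other than that in [2].

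Our aim is to prove that theorem directly. We expand each spatial sign about the population quantile, and we cap the inverse distance in its derivative at the scale of the estimation error. The score, the capped Hessian and a bound for the Taylor remainder then form one bounded random vector. One application of Bernstein's inequality to this vector linearizes the estimating equation everywhere, and convexity completes the argument. Section 2 states the resulting finite sample bound. Section 3 deduces Theorem 3.3 of [2] in a stronger form, and then the Gaussian limit in its Theorem 3.4. The Appendix contains all the proofs.

## 2. Spatial quantiles and their linearization in finite samples

Let $\mathcal H$ be a real separable Hilbert space, of finite or infinite dimension. For $x\ne0$, the spatial sign and its derivative are
$$
s(x)=\frac{x}{\|x\|},\qquad A(x)=\frac{I-s(x)\otimes s(x)}{\|x\|},
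$$
where $(e\otimes e)h=\langle e,h\rangle e$. Operators carry the operator norm unless stated otherwise.

Let $Y,Y_1,\dots,Y_n$ be i.i.d. random elements of $\mathcal H$, and let $\|u\|<1$. A spatial $u$-quantile $q$ and a sample spatial $u$-quantile $\widehat q$ are minimizers of
$$
g(y)=E\{\|y-Y\|-\|Y\|\}-\langle u,y\rangle
\quad\text{and}\quad
\widehat g(y)=\frac1n\sum_{i=1}^n\{\|y-Y_i\|-\|Y_i\|\}-\langle u,y\rangle,
$$
respectively. The function $\widehat g$ is continuous, convex and coercive, so $\widehat q$ exists. Our statements hold for every choice of it.

**Assumption (M).** The constants $\rho,M\in(0,\infty)$ satisfy
$$
\|u\|+2E\min\{1,\|Y\|/\rho\}<1, \tag{2.1}
$$
$$
E\|y-Y\|^{-2}\le M\quad\text{whenever }\|y\|\le2\rho. \tag{2.2}
$$

Condition (2.1) only fixes a scale, since it holds for all large $\rho$ by dominated convergence. Lemma A.2 shows that, under Assumption (M), $q$ is unique and the Hessian of $g$ at $q$ is the invertible operator $J=EA(q-Y)$.

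**Theorem 2.1.** *Under Assumption (M), there are constants $C,\varepsilon_0>0$, depending only on $\rho$ and $M$, with the following property. For all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$, on an event of probability at least $1-2\exp(-n\varepsilon^2)$, every sample spatial $u$-quantile satisfies*
$$
\Bigl\|\widehat q-q+\frac1n\sum_{i=1}^nJ^{-1}\{s(q-Y_i)-u\}\Bigr\|\le C\varepsilon^2 .
$$

Since the constants depend on nothing else, both the space and the distribution may change with $n$.

## 3. Asymptotic properties of quantiles computed from projected data

We now turn to the setting of [2]. Let $X,X_1,X_2,\dots$ be i.i.d. in a separable Hilbert space $\mathcal X$ with orthonormal basis $\{\phi_k\}$, and fix $u\in\mathcal X$ with $\|u\|<1$. Given positive integers $d(n)$, write $x^{(n)}$ for the orthogonal projection of $x$ onto $\mathcal Z_n=\operatorname{span}\{\phi_1,\dots,\phi_{d(n)}\}$.

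Within $\mathcal Z_n$, let $Q_n$ be the spatial $u^{(n)}$-quantile of $X^{(n)}$, and let $\widehat Q_n$ be a sample spatial $u^{(n)}$-quantile of $X_1^{(n)},\dots,X_n^{(n)}$. Let $J_n=EA(Q_n-X^{(n)})$ be the Hessian, acting on $\mathcal Z_n$. In [2], these objects are denoted by $\mathbf Q_n(\mathbf u)$, $\widehat{\mathbf Q}(\mathbf u)$ and $\widetilde J_{n,\mathbf Q_n(\mathbf u)}$.

**Assumption (B).** For every $a>0$ and all sufficiently large $n$,
$$
\sup_{y\in\mathcal Z_n,\ \|y\|\le a}E\|y-X^{(n)}\|^{-2}<\infty .
$$

The assumption of the same name in [2] also asks that the law of $X$ be nonatomic and not carried by a line. We do not need to impose these conditions separately.

**Theorem 3.1.** *Under Assumption (B),*
$$
\widehat Q_n-Q_n=-\frac1n\sum_{i=1}^nJ_n^{-1}\Biggl(\frac{Q_n-X_i^{(n)}}{\|Q_n-X_i^{(n)}\|}-u^{(n)}\Biggr)+R_n,
$$
*where $\|R_n\|=O((\ln n)/n)$ almost surely.*

Theorem 3.3 of [2] assumes in addition that $d(n)/n^{1-2\alpha}$ has a positive limit for some $\alpha\in(0,1/2]$, and it concludes that $\|R_n\|=O((\ln n)/n^{2\alpha})$ almost surely. Theorem 3.1 contains that result for every such $\alpha$ and improves it when $\alpha<1/2$. For example, the computations in [2] use $d(n)=[\sqrt n]$. The earlier bound is then $O((\ln n)/\sqrt n)$, while the present one is negligible on the $n^{-1/2}$ scale. We do not claim that the factor $\ln n$ is optimal.

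### 3.1. Asymptotic Gaussianity

Let $Q$ be the spatial $u$-quantile of $X$ in $\mathcal X$. Put $J_\infty=EA(Q-X)$, and let $\Lambda$ be the covariance operator of $s(Q-X)$.

**Theorem 3.2.** *Suppose that Assumption (B) holds, $\sqrt n\|u-u^{(n)}\|\to0$ and $nE\|X-X^{(n)}\|^2\to0$. Then $\sqrt n(\widehat Q_n-Q)$ converges weakly to a centered Gaussian element with covariance $J_\infty^{-1}\Lambda J_\infty^{-1}$.*

If $X$ has mean $m$, and the $\phi_k$ are eigenvectors of its covariance with eigenvalues $\lambda_k^2$, then
$$
E\|X-X^{(n)}\|^2=\|m-m^{(n)}\|^2+\sum_{k>d(n)}\lambda_k^2 .
$$
Thus we recover Theorem 3.4 of [2] without its restriction $\alpha>1/4$. For the Gaussian limit of unprojected estimators, see [10].

## Appendix: The proofs

We use the elementary calculus of subgradients of continuous convex functions. The subgradients of the norm at $x$ are the vectors $v$ with $\|v\|\le1$ and $\|x\|v=x$. The subgradients of $\widehat g$ at $y$ are the vectors $n^{-1}\sum_i v_i-u$, where $v_i$ is a subgradient of the norm at $y-Y_i$.

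Pointwise bounds of the following kind are familiar from the theory of the spatial median (see, e.g., [8, Chapter 6]). We need a version that holds for all increments and all subgradients.

**Lemma A.1.** *Let $x\neq0$ and $h\in\mathcal H$, and let $v$ be a subgradient of the norm at $x+h$. Then*
$$
\|v-s(x)\|\le\frac{2\|h\|}{\|x\|},\qquad \|v-s(x)-A(x)h\|\le\frac{3\|h\|^2}{\|x\|^2}.
$$

*Proof.* Put $r=\|x\|$, $e=s(x)$ and $\delta=\|x+h\|-r$, so that $|\delta|\le\|h\|$. From $(r+\delta)v=re+h$ we get $r(v-e)=h-\delta v$, which gives the first bound. Expanding $(r+\delta)^2=\|re+h\|^2$ gives $\delta-\langle e,h\rangle=(\|h\|^2-\delta^2)/(2r)$. Hence
$$
r\{v-e-A(x)h\}=-\delta(v-e)-(\delta-\langle e,h\rangle)e
$$
has norm at most $2\|h\|^2/r+\|h\|^2/(2r)$. ∎

Positivity of the Hessian is known from [1, Proposition 2.1]. The next lemma derives it directly, with a lower bound that is uniform over all distributions satisfying Assumption (M).

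**Lemma A.2.** *Under Assumption (M), $g$ has a unique minimizer $q$. It satisfies $\|q\|<\rho$ and $Es(q-Y)=u$. The Hessian of $g$ at $q$ is $J=EA(q-Y)$, and $J\ge bI$ for some $b>0$ depending only on $\rho$ and $M$.*

*Proof.* We have $\|y-Y\|-\|Y\|\ge\|y\|-2\min\{\|y\|,\|Y\|\}$. So (2.1) gives $g(y)>0=g(0)$ when $\|y\|\ge\rho$. The continuous convex function $g$ therefore has a minimizer $q$, and $\|q\|<\rho$.

For $\|y\|\le2\rho$, (2.2) gives $P(Y=y)=0$, so $\nabla g(y)=Es(y-Y)-u$ by dominated convergence. Thus $Es(q-Y)=u$, and Lemma A.1 yields
$$
\|\nabla g(q+h)-Jh\|\le3M\|h\|^2\qquad\text{if }\|q+h\|\le2\rho. \tag{A.1}
$$
This identifies $J$ as the Hessian.

For a unit vector $z$, we have $\langle Jz,z\rangle=E\{D^2/\|q-Y\|^3\}$, where $D$ is the distance from $Y$ to the line $q+\mathbb Rz$. Fix an integer $N\ge\max\{2,64M\rho^2\}$ and put $\eta=2\rho/N$. Cut the part of the line inside the ball $\{\|y\|\le2\rho\}$ into $N$ equal segments, each of length at most $2\eta$. If $\|Y\|\le\rho$ and $D\le\eta$, then $Y$ is within $2\eta$ of one of their midpoints. By (2.2) and Markov's inequality, this has probability at most $4NM\eta^2\le1/4$. Since $P(\|Y\|\le\rho)\ge1/2$ by (2.1), we obtain
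$$
\langle Jz,z\rangle\ge\frac{\eta^2}{(2\rho)^3}\,P(\|Y\|\le\rho,\ D>\eta)\ge\frac{\eta^2}{32\rho^3}=:b .
$$
By (A.1), $q$ is now an isolated zero of $\nabla g$. The set of minimizers is convex, so $q$ is unique. ∎

The only concentration result we need is Bernstein's inequality for a single average. For completeness, we include the hyperbolic cosine proof due to Pinelis and Sakhanenko (see [9, Section 3]).

**Fact A.3.** *Let $\bar\xi$ be the average of $n$ independent copies of a random element $\xi$ of a separable Hilbert space, with $\|\xi\|\le2$. For every $\varepsilon>0$,*
$$
P\bigl(\|\bar\xi-E\xi\|>\tfrac14E\|\xi\|^2+4\varepsilon^2\bigr)\le2\exp(-n\varepsilon^2).
$$

*Proof.* Put $\zeta=(\xi-E\xi)/4$, so that $\|\zeta\|\le1$ and $E\|\zeta\|^2\le E\|\xi\|^2/16$. For fixed $x$, let $f(\lambda)=\cosh\|x+\lambda\zeta\|$. Differentiating twice and using $\sinh a\le a\cosh a$ for $a\ge0$, we get
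$$
f''(\lambda)\le\|\zeta\|^2f(\lambda)\le\|\zeta\|^2\exp(\lambda)\cosh\|x\|,\qquad 0\le\lambda\le1.
$$
Since $Ef'(0)=0$ and $\int_0^1(1-\lambda)\exp(\lambda)\,d\lambda<1$, Taylor's formula gives $E\cosh\|x+\zeta\|\le(1+E\|\zeta\|^2)\cosh\|x\|$. By induction, $E\cosh\|\sum_{i=1}^n\zeta_i\|\le\exp(nE\|\zeta\|^2)$. Markov's inequality now bounds $P(\|\sum_i\zeta_i\|>nE\|\zeta\|^2+n\varepsilon^2)$ by $2\exp(-n\varepsilon^2)$. ∎

**Proof of Theorem 2.1.** With $b$ as in Lemma A.2, set
$$
c=M+5,\qquad K=2c/b,\qquad \varepsilon_0=\frac1{16(1+K^2)}.
$$
Fix $0<\varepsilon\le\varepsilon_0$, and define
$$
r=\|q-Y\|,\qquad e=s(q-Y),\qquad t=\min\{1,\varepsilon/r\}.
$$
Let $r_i,e_i,t_i$ be the same functions of $Y_i$. By (2.2), $r>0$ almost surely and $Et^2\le M\varepsilon^2$. Consider
$$
\xi=(\varepsilon e,\ t^2,\ t,\ t\,e\otimes e)\in\mathcal H\oplus\mathbb R\oplus\mathbb R\oplus\mathrm{HS}(\mathcal H),
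$$
where $\mathrm{HS}(\mathcal H)$ is the Hilbert space of Hilbert–Schmidt operators, in which $e\otimes e$ has norm one. Then $\|\xi\|\le2$ and $E\|\xi\|^2\le(1+3M)\varepsilon^2$. By Fact A.3, with probability at least $1-2\exp(-n\varepsilon^2)$, all the $r_i$ are positive and
$$
\|\bar\xi-E\xi\|\le c\varepsilon^2 .
$$
The rest of the proof is deterministic and takes place on this event.

Put $U=n^{-1}\sum_ie_i-u$ and $B=n^{-1}\sum_it_i(I-e_i\otimes e_i)$. Reading off the coordinates of $\bar\xi-E\xi$, we find
$$
\|U\|\le c\varepsilon,\qquad \frac1n\sum_{i=1}^nt_i^2\le2c\varepsilon^2,\qquad\|B-\varepsilon J\|\le3c\varepsilon^2. \tag{A.2}
$$
For the third bound, the last two coordinates give $\|B-EB\|\le2c\varepsilon^2$, and $0\le\varepsilon/r-t\le\varepsilon^2/r^2$ gives $\|EB-\varepsilon J\|\le M\varepsilon^2$.

Let $z\in\mathcal H$, and let $v_i$ be any subgradient of the norm at $q+\varepsilon z-Y_i$. Then
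$$
\|v_i-e_i-t_i(I-e_i\otimes e_i)z\|\le3t_i^2(1+\|z\|^2).
$$
If $r_i\ge\varepsilon$, this follows from Lemma A.1 with $h=\varepsilon z$. If $r_i<\varepsilon$, then $t_i=1$ and the left side is at most $2+\|z\|$. Averaging over $i$ and using (A.2), we see that every subgradient $V$ of $\widehat g$ at $q+\varepsilon z$ satisfies
$$
\|V-U-\varepsilon Jz\|\le6c\varepsilon^2(1+\|z\|^2)+3c\varepsilon^2\|z\|\le8c\varepsilon^2(1+\|z\|^2). \tag{A.3}
$$

When $\|z\|=K$, it follows that
$$
\langle V,z\rangle\ge K\{bK\varepsilon-c\varepsilon-8c\varepsilon^2(1+K^2)\}\ge Kc\varepsilon/2>0 .
$$
By convexity, $\widehat g(q+\lambda\varepsilon z)>\widehat g(q+\varepsilon z)$ for all such $z$ and all $\lambda>1$. Hence every minimizer satisfies $\|\widehat q-q\|\le K\varepsilon$. Taking $z=(\widehat q-q)/\varepsilon$ and $V=0$ in (A.3), we get
$$
\|U+J(\widehat q-q)\|\le8c(1+K^2)\varepsilon^2 .
$$
Since $\|J^{-1}\|\le1/b$, the theorem holds with $C=8c(1+K^2)/b$. ∎

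**Proof of Theorem 3.1.** Choose $\rho$ so that (2.1) holds for $(X,u)$. Projections do not increase norms, so it also holds for every $(X^{(n)},u^{(n)})$.

Take $n_0$ such that the supremum in Assumption (B), with $a=2\rho$, is finite for all $n\ge n_0$. Choose $k\ge n_0$ with $d(k)=\min_{n\ge n_0}d(n)$, and let $M$ be that supremum at the index $k$. For $n\ge n_0$ we have $\mathcal Z_k\subseteq\mathcal Z_n$, and so
$$
E\|y-X^{(n)}\|^{-2}\le E\|y^{(k)}-X^{(k)}\|^{-2}\le M\qquad\text{whenever }\|y\|\le2\rho. \tag{A.4}
$$
Thus Assumption (M) holds in each $\mathcal Z_n$, $n\ge n_0$, with the same $\rho$ and $M$.

Apply Theorem 2.1 with $\varepsilon^2=2(\ln n)/n$. For all large $n$, we have $\|R_n\|\le2C(\ln n)/n$ outside an event of probability at most $2n^{-2}$. The Borel–Cantelli lemma completes the proof. ∎

**Proof of Theorem 3.2.** Inequality (A.4) also holds with $X$ in place of $X^{(n)}$. So Lemma A.2 applies to $(X,u)$ in $\mathcal X$. Let $g$ be the corresponding criterion.

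We first bound the bias. Since $Es(Q_n-X^{(n)})=u^{(n)}$, Lemma A.1 and the Cauchy–Schwarz inequality give
$$
\|\nabla g(Q_n)\|\le\|u-u^{(n)}\|+2\{M\,E\|X-X^{(n)}\|^2\}^{1/2}=o(n^{-1/2}).
$$
Write $Q_n-Q=a_nz_n$ with $a_n\ge0$ and $\|z_n\|=1$, and put $a_n'=\min\{a_n,b/(6M)\}$. By convexity and (A.1),
$$
\|\nabla g(Q_n)\|\ge\langle\nabla g(Q+a_n'z_n),z_n\rangle\ge ba_n'-3M(a_n')^2\ge ba_n'/2 .
$$
Hence $\|Q_n-Q\|=o(n^{-1/2})$.

It follows that $W_n=Q_n-X^{(n)}$ converges in probability to $W=Q-X$, which is almost surely nonzero. Regard $A(W_n)$ as an operator on all of $\mathcal X$. Its expectation leaves $\mathcal Z_n$ invariant and restricts there to $J_n$. The variables $\|A(W_n)-A(W)\|$ tend to zero in probability and are bounded in $L^2$ by (A.4). Therefore $EA(W_n)\to J_\infty$ in operator norm, and the inverses converge as well.

Finally, put
$$
T_n=n^{-1/2}\sum_{i=1}^n\{s(Q_n-X_i^{(n)})-u^{(n)}\},\qquad T_n'=n^{-1/2}\sum_{i=1}^n\{s(Q-X_i)-u\}.
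$$
Their summands are centered, so $E\|T_n'\|^2\le1$ and $E\|T_n-T_n'\|^2\le E\|s(W_n)-s(W)\|^2\to0$. Theorem 3.1 now gives
$$
\sqrt n(\widehat Q_n-Q)=-J_\infty^{-1}T_n'+o_P(1).
$$
The result follows from the central limit theorem for bounded i.i.d. elements of a separable Hilbert space. ∎
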